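\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\def\Inf{{\it Inf}}
\def\Var{{\it Var}}
\def\Cov{{\it Cov}}
\def\E{\mathbb{E}}
\def\MinSeed{\mbox{\sf MinSeed-PCG}}
\newtheorem{fact}{Fact}

\begin{document}

\title{The Optimal Additive Error for Seed Minimization\\ with Probabilistic Coverage Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Seed minimization with probabilistic coverage guarantee (SM-PCG) asks for a smallest seed set $S^*$ whose cascade reaches a given number of target users with a given probability.
Zhang, Chen, Sun, Wang and Zhang analyzed a greedy algorithm for this problem.
Their additive error depends on how well two particular cascades are concentrated, and it can be linear in the number $n$ of nodes.
We remove the concentration condition.
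On every directed graph under the independent cascade model, when the probability threshold is constant and the coverage threshold is at most a constant fraction of the targets, the same algorithm selects at most $\frac25\ln n\cdot|S^*|+O(n^{3/5}\log^{2/5}n)$ seeds.
The exponent $3/5$ is optimal under the Almost-Exponential Time Hypothesis, even for algorithms that are allowed any polylogarithmic ratio.
Given this exponent, the constant $2/5$ is optimal unless P$=$NP.
For general triggering models the corresponding optimal values are $2/3$ and $1/3$.
The main tool is an inequality that bounds the fluctuation of the coverage of any seed set by the largest gain from one more seed.
\end{abstract}

\section{Introduction}

A campaign that must push a topic past a tipping point needs to know its chance of getting there, and the expected size of the cascade does not tell it that.
Zhang et al.~\cite{ZCSWZ} therefore introduced {\em seed minimization with probabilistic coverage guarantee (SM-PCG)}.
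Given a social graph with $n$ nodes, $m$ of which are targets, the task is to find a smallest seed set $S^*$ that activates at least $\eta$ targets with probability at least $P$.

The success probability is not submodular in the seed set.
The algorithm $\MinSeed$ of~\cite{ZCSWZ} gets around this by adding seeds greedily for {\em expected} coverage, and stopping at the first set $S_a$ that passes the probability test.
The main theorem of~\cite{ZCSWZ} states that
\begin{equation}\label{eq:old}
|S_a|\le\left\lceil\ln\frac{(1+\varepsilon_0)\eta n}{m-\eta}\right\rceil|S^*|+\frac{(c+c')n}{m-(\eta+c')}+3+\varepsilon_0 .
\end{equation}
Here $\varepsilon_0$ is an accuracy parameter, $c$ is the amount by which the expected coverage of $S^*$ falls short of $\eta$, and $c'$ is the amount by which that of the last rejected greedy set exceeds $\eta$.
On one-way bipartite graphs with $m=\Theta(n)$, Zhang et al.\ show that the additive term is $O(\sqrt n)$.
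On other graphs it is small only under a concentration condition, which involves the unknown set $S^*$.

The condition fails already on simple graphs.
Let a node $s$ activate each of two hubs with probability $1/2$, let each hub surely activate $r\ge2$ followers of its own, and add $2r$ isolated nodes.
If all nodes are targets, $\eta=2r$ and $P=1/4$, then $S^*=\{s\}$ and $c=r-2$.
The additive term in~\eqref{eq:old} is then $\Omega(n)$.

In this paper we determine what can be guaranteed with no condition on the graph.
We compare a greedy set $S_i$ with the feasible set $S_i\cup S^*$ in place of $S^*$.
Once no single node adds much to $S_i$, the same is true of $S_i\cup S^*$.
The main work is to prove that this property alone forces concentration.

Our contributions are as follows, stated for constant $P$ and for $\eta/m$ bounded away from $1$.
\begin{enumerate}
\item[(a)] In the independent cascade (IC) model, if no node adds more than $g$ to the expected coverage of a seed set, then its coverage has mean absolute deviation $O(g^{3/5}m^{2/5}n^{1/5}\log^{2/5}n)$ (Theorem~\ref{thm:conc}).
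\item[(b)] On every directed graph, $\MinSeed$ satisfies
\[
|S_a|\le\tfrac25\ln n\cdot|S^*|+O(n^{3/5}\log^{2/5}n),
\]
and neither $\eta$ nor $P$ is relaxed (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item[(c)] The exponent $3/5$ cannot be lowered in polynomial time under the Almost-Exponential Time Hypothesis (Theorem~\ref{thm:hard}).
In particular, the $O(\sqrt n)$ error of the bipartite case is then unattainable on general graphs.
At this exponent, lowering the constant $2/5$ is NP-hard (Theorem~\ref{thm:ratio}).
\item[(d)] For the class of all triggering models, which includes the linear threshold model, the guarantee is $\frac13\ln n\cdot|S^*|+O(n^{2/3}\log^{1/3}n)$, and it is optimal for that class in the same sense.
\end{enumerate}
Since the algorithm is unchanged, \eqref{eq:old} remains available on the instances where it is the better bound.

\subsection{Related Work}

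Kempe et al.~\cite{KKT} proved that expected coverage is submodular in triggering models, and Goyal et al.~\cite{GBLV} analyzed the greedy algorithm for seed minimization with an expected coverage requirement.
The logarithmic term in our bound comes from that standard type of analysis.
Simpson et al.~\cite{SLST} prove hardness results for computing and maximizing tail probabilities and quantiles of the coverage.
We know of no earlier guarantee for SM-PCG on general graphs with a logarithmic ratio and an unconditional sublinear additive error.

Sadeh et al.~\cite{SCK} bound the variance of the coverage by the product of its mean, the number of diffusion steps and the largest influence of a single node.
Spaeh et al.~\cite{SHEN} prove tail bounds with the same parameters.
These bounds do not give what we need, because the number of steps can be large and the influence of a single node does not decrease as seeds are added.

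Our concentration proof uses several ideas from elsewhere.
It works with the reverse reachable sets of Borgs et al.~\cite{BBCL}.
It adds auxiliary seeds in the spirit of the ghost field of percolation theory~\cite{AB}.
Lemma~\ref{lem:cond} bounds a covariance by the probabilities that a search examines each node, as does the decision tree inequality of O'Donnell et al.~\cite{OSSS}, which Hutchcroft~\cite{H19} combined with a ghost field.
Lemma~\ref{lem:rep} adapts Hutchcroft's two-martingale proof of cluster repulsion~\cite[Proposition 2.4]{H22} to directed graphs with arbitrary edge probabilities.
The auxiliary seeds are supplied by the stable committee theorem of Jiang et al.~\cite{JMW}.
Our lower bounds start from results of Manurangsi~\cite{M} and of Dinur and Steurer~\cite{DS}.
Dense subgraph problems have served as a source of hardness for other influence problems, for example in~\cite{BCDG}.

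Section~\ref{sec:model} fixes the model and Section~\ref{sec:tools} collects the tools.
Section~\ref{sec:conc} proves the concentration inequality, which Section~\ref{sec:algo} applies to the greedy algorithm.
Section~\ref{sec:hard} gives the matching lower bounds, and Section~\ref{sec:future} lists open questions.

\section{Model and Problem}\label{sec:model}

Let $G=(V,E)$ be a directed graph with $n\ge3$ nodes, and let $U\subseteq V$ be a set of $m$ targets.
In a {\em triggering model}~\cite{KKT}, each node $w$ independently draws a set $T_w$ of its in-neighbors, and the edges $(v,w)$ with $v\in T_w$ are {\em live}.
The IC model is the case in which each edge $(v,w)$ is live independently with probability $p_{v,w}$.
A seed set $S\subseteq V$ activates the set $W(S)$ of nodes reachable from $S$ along live edges, including $S$ itself.
We write
\[
\Inf(S)=|W(S)\cap U|,\qquad \mu(S)=\E[\Inf(S)],\qquad g(S)=\max_{v\in V}\big(\mu(S\cup\{v\})-\mu(S)\big).
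\]

\begin{definition}[SM-PCG~\cite{ZCSWZ}]
Given an integer $1\le\eta\le m$ and $P\in(0,1)$, call $S\subseteq V$ {\em feasible} if $\Pr(\Inf(S)\ge\eta)\ge P$.
The problem asks for a feasible set $S^*$ of minimum size.
\end{definition}

To treat the two classes of models together, we set
\begin{equation}\label{eq:alpha}
(\alpha,Q)=\begin{cases}(2/5,\ m\sqrt n\ln n)&\text{for the IC model,}\\ (1/3,\ mn\ln n)&\text{for general triggering models.}\end{cases}
\end{equation}
In both cases $Q^\alpha\le n^{1-\alpha}\ln^\alpha n$.
We write $\ln^+x=\max\{\ln x,0\}$.

\section{Useful Results and Tools}\label{sec:tools}

The function $\mu$ is monotone and submodular~\cite{KKT}.
Hence $g(S)$ does not increase as $S$ grows, and for all $S,H\subseteq V$,
\begin{equation}\label{eq:sub}
\mu(S\cup H)-\mu(S)\le|H|\,g(S),\qquad\text{and in particular}\qquad m-\mu(S)\le m\,g(S).
\end{equation}

\begin{fact}[{\cite[Theorem 1]{JMW}, unit weights}]\label{fact:jmw}
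Suppose that each of finitely many voters has a complete and transitive preference over the subsets of $V$, and weakly prefers every set to its subsets.
For every integer $t\ge1$ there is a set $H$ with $|H|\le t$ such that, for every $w\in V$, at most a $32/t$ fraction of the voters strictly prefer $\{w\}$ to $H$.
\end{fact}

The fact extends to voters with nonnegative real weights.
Rational weights are handled by copying voters, and real weights by a limit, as there are only finitely many sets $H$.

Let $R_b$ be the set of nodes with a live path to $b$, including $b$.
Then $b\in W(S)$ if and only if $R_b\cap S\ne\emptyset$.
The {\em list of $b$} orders $R_b$ by a backward breadth-first search.
It starts with $b$, and its nodes are processed in order.
Processing $w$ reveals $T_w$ and appends the unlisted nodes of $T_w$, in a fixed order, as children of $w$.
The list does not depend on the seeds.
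Let $F_{b,w}(S)$ be the event that $w$ is in the list of $b$ and no node of $S$ occurs at or before its position.
Define
\[
D(S)=\max_{w\in V}\sum_{b\in U}\Pr(F_{b,w}(S)).
\]
This quantity also does not increase as $S$ grows.

\begin{lemma}\label{lem:net}
For every integer $t\ge1$ there is a set $H$ with $|H|\le2t$ such that
\[
D(H)\le\frac{32m}{t}\qquad\text{and}\qquad\sum_{b\in U}\Pr\Big(R_b\cap H=\emptyset,\ |R_b|>\frac{5n\ln n}{t}\Big)\le n^{-4}.
\]
\end{lemma}
\begin{proof}
Take one voter for each $b\in U$ and each possible list of $b$, weighted by the probability of that list.
The total weight is $m$.
A voter ranks sets by the earliest position at which they meet its list, with the sets that miss the list tied for last.
It strictly prefers $\{w\}$ to $H$ exactly when $F_{b,w}(H)$ holds.
So Fact~\ref{fact:jmw} gives at most $t$ nodes with the first property.

Next, $t$ independent uniform nodes miss a fixed set of more than $5(n/t)\ln n$ nodes with probability at most $n^{-5}$.
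By averaging, some choice of $t$ nodes has the second property.
Both properties pass to the union of the two sets. \qed
\end{proof}

The next two facts are used only for the lower bounds.
The {\em Almost-Exponential Time Hypothesis (Almost-ETH)}~\cite{M} asserts that for no constant $\xi>0$ can 3SAT on $N$ variables be solved in time $O(2^{N^{1-\xi}})$.

\begin{fact}[{\cite[Theorem 1]{M}}]\label{fact:dks}
Assume Almost-ETH and fix $\xi\in(0,1)$.
Given a graph on $\nu$ vertices and an integer $k$, no polynomial-time algorithm distinguishes the case that the graph has a $k$-clique from the case that every $k$ vertices span at most $2^{-(\log\nu)^{1-\xi}}\binom k2$ edges.
\end{fact}

\begin{fact}[{\cite[Corollary 1.5]{DS}}]\label{fact:sc}
For every $\xi>0$, it is NP-hard to approximate Set Cover within $(1-\xi)\ln\nu$, where $\nu$ is the size of the instance.
\end{fact}

\section{Influence Coverage Concentration}\label{sec:conc}

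\begin{theorem}\label{thm:conc}
With $\alpha$ and $Q$ as in~\eqref{eq:alpha}, every seed set $S$ in every graph satisfies
\[
\E\,\big|\Inf(S)-\mu(S)\big|\le160\,Q^\alpha g(S)^{1-\alpha}.
\]
\end{theorem}

The proof adds the sets of Lemma~\ref{lem:net} to $S$ in batches of doubling size, until all targets are seeded and the variance is zero.
These seeds exist only in the analysis.
Each batch activates few new targets, by~\eqref{eq:sub}.
To bound the variance that it removes, we need to know how much one inactive target tells us about the total coverage.

In the next two lemmas, fix a seed set $S$ and let $W=W(S)$ and $Z=m-\Inf(S)$.
For a fixed set $X$ put $p(X,w)=\Pr(T_w\cap X\ne\emptyset)$.
The {\em contact} of a node $u$ is the random variable
\[
\Gamma_u=\sum_{w\in R_u}p(W,w)\ \le\ |R_u| .
\]

\begin{lemma}\label{lem:cond}
In any triggering model, if $A\cap S=\emptyset$ and $\Pr(R_u=A)>0$, then
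\[
\E[Z\mid R_u=A]-\E[Z]\le D(S)\cdot\E[\Gamma_u\mid R_u=A].
\]
\end{lemma}
\begin{proof}
Let $W_A\subseteq W$ be the set of nodes reachable from $S$ by live paths that avoid $A$.
It is determined by $(T_v)_{v\notin A}$, while the event $R_u=A$ is determined by $(T_w)_{w\in A}$.
On that event no live edge enters $A$ from outside, so $W=W_A$.
Writing $\pi_w=\Pr(T_w\cap W_A\ne\emptyset)=\E[p(W_A,w)]$ for $w\in A$, we obtain
\begin{equation}\label{eq:block}
\E[Z\mid R_u=A]-\E[Z]=\sum_{b\in U}\Pr(b\in W\setminus W_A),\qquad \E[\Gamma_u\mid R_u=A]=\sum_{w\in A}\pi_w .
\end{equation}
The probabilities on the right-hand sides are unconditional.

Suppose that $b\in W\setminus W_A$, and let $s$ be the first seed in the list of $b$.
The path from $s$ to $b$ in the search tree is live, so it meets $A$.
Let $w$ be its first node in $A$, counted from $s$.
Then $w$ precedes $s$ in the list, so $F_{b,w}(S)$ holds.
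Let $C$ be the set of nodes that precede $w$ in the list.
The part of the path from $s$ to $w$ consists of $w$ and its descendants in the tree, so
\begin{quote}
$(*)$ there is a live path from $S$ to $w$ that avoids $C$ and meets $A$ only in $w$.
\end{quote}

Now fix $w\in A$, and condition on any history of the search in which $w$ is about to be processed and $F_{b,w}(S)$ holds.
Only the sets $T_v$ with $v\in C$ have been revealed.
For this fixed $C$, the event $(*)$ depends only on the other triggering sets, so its conditional probability equals its unconditional probability.
The latter is at most $\pi_w$, since $(*)$ implies $T_w\cap W_A\ne\emptyset$.
Therefore
\[
\Pr(b\in W\setminus W_A)\le\sum_{w\in A}\Pr(F_{b,w}(S))\,\pi_w .
\]
Summing over $b\in U$ and using~\eqref{eq:block} proves the lemma. \qed
\end{proof}

In the IC model, the contact of an inactive node is rarely much larger than $\sqrt{|R_u|}$.
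This is the only step of the upper bound that uses independence between edges with the same head.
Following~\cite{H22}, we examine one search twice, with and without knowledge of $W$.

\begin{lemma}\label{lem:rep}
In the IC model, for every node $u$ and all $L,x>0$,
\[
\Pr(u\notin W,\ |R_u|\le L,\ \Gamma_u\ge x)\le e^{-x^2/(16L)} .
\]
\end{lemma}
\begin{proof}
The event is empty if $x>L$, so assume that $z=x/(4L)\le1/4$.
Run the backward search from $u$ one edge at a time, probing $(v,w)$ only if $v$ is not yet listed.
Exactly $N=|R_u|-1$ probes find a live edge.
Let $\Lambda$ be the sum of $p_{v,w}$ over all probes, and let $\Lambda'$ be the same sum over the probes with $v\notin W$.
Define
\[
M_1=e^{z\Lambda}(1-z)^N,\qquad M_2=e^{-z\Lambda'}(1+z)^N\cdot{\bf 1}\{u\notin W\}.
\]
The variable $M_1$ is a product with one factor per probe.
Given the past, a probe of probability $p$ contributes a factor with mean $e^{zp}(1-zp)\le1$.
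Hence $\E[M_1]\le1$.

For $M_2$, condition on $W=X$, where $u\notin X$.
This event depends only on the edges with tail in $X$, and it makes all edges from $X$ to $V\setminus X$ dead.
The search therefore stays outside $X$, and a probe with tail in $X$ contributes the factor $1$.
Every other probe has its original distribution and contributes a factor with mean $e^{-zp}(1+zp)\le1$.
Hence $\E[M_2]\le1$, and the Cauchy--Schwarz inequality gives $\E\sqrt{M_1M_2}\le1$.

If $u\notin W$, then no node of $W$ is ever listed, so all edges from $W$ to $R_u$ are probed.
By the union bound, $\Lambda-\Lambda'\ge\Gamma_u$.
On the event in the statement we thus have
\[
\sqrt{M_1M_2}\ge e^{zx/2}(1-z^2)^{L/2}\ge e^{zx/2-z^2L}=e^{x^2/(16L)} ,
\]
and Markov's inequality finishes the proof. \qed
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:conc}.}
Let $g=g(S)$ and $Z=m-\Inf(S)$.
By~\eqref{eq:sub}, $\E|Z-\E Z|\le2\E Z\le2mg$, so we may assume $g>0$.
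Put $\tau=(Q/g)^\alpha$, which is at least $1$ because $g\le m\le Q$.
We must show that $\E|Z-\E Z|\le160g\tau$.
The bound $2mg$ settles the case $\tau\ge m$.
So assume $\tau<m$, which implies $g>Qm^{-1/\alpha}\ge1/n$.

Let $t_j=2^j\lceil\tau\rceil$, and let $J$ be the least index with $t_J\ge m$.
For $j<J$, let $H_j$ be given by Lemma~\ref{lem:net} with $t=t_j$, and let $H_J=U$.
Put
\[
S^j=S\cup H_0\cup\dots\cup H_j,\qquad Z_j=m-\Inf(S^j),\qquad Y_j=Z_j-Z_{j+1},
\]
all evaluated on the same live edges.
Since $|H_j|\le2t_j$ for all $j\le J$, \eqref{eq:sub} gives $\E[Z-Z_0]\le4\tau g$ and $\E Y_j\le4t_jg$.
Moreover, $\Var(Z_j)-\Var(Z_{j+1})=2\Cov(Y_j,Z_j)-\Var(Y_j)$ and $Z_J=0$, so
\begin{equation}\label{eq:tel}
\Var(Z_0)\le2\sum_{j<J}\Cov(Y_j,Z_j).
\end{equation}

Fix $j<J$ and define contacts with respect to the seed set $S^j$.
Let $L_j=5(n/t_j)\ln n$.
Set $x_j=20\sqrt{n/t_j}\,\ln n$ in the IC case and $x_j=L_j$ in the general case.
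Then
\begin{equation}\label{eq:bad}
\sum_{u\in U}\Pr(R_u\cap S^j=\emptyset,\ \Gamma_u>x_j)\le2n^{-4}.
\end{equation}
Indeed, the outcomes with $|R_u|>L_j$ contribute at most $n^{-4}$ by Lemma~\ref{lem:net}.
In the IC case the other outcomes contribute at most $mn^{-5}$ by Lemma~\ref{lem:rep}.
In the general case they contribute nothing, as $\Gamma_u\le|R_u|$.

Let $\mathcal A$ be the family of sets that miss $S^j$ and meet $H_{j+1}$, so that $Y_j=\sum_{u\in U}{\bf 1}\{R_u\in\mathcal A\}$.
By Lemma~\ref{lem:cond}, the bound $D(S^j)\le32m/t_j$, inequality~\eqref{eq:bad} and $\Gamma_u\le n$,
\begin{align*}
\Cov(Y_j,Z_j)&=\sum_{u\in U}\sum_{A\in\mathcal A}\Pr(R_u=A)\big(\E[Z_j\mid R_u=A]-\E Z_j\big)\\
&\le\frac{32m}{t_j}\sum_{u\in U}\E\big[\Gamma_u{\bf 1}\{R_u\in\mathcal A\}\big]
\le\frac{32m}{t_j}\big(x_j\E Y_j+2n^{-3}\big)\le160\,mg\,x_j .
\end{align*}
The last step uses $2n^{-3}\le1/n\le x_jt_jg$.

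The $x_j$ decrease geometrically.
In the IC case, $m\sum_jx_j\le70Q\tau^{-1/2}=70g\tau^2$.
In the general case, $m\sum_jx_j\le10Q\tau^{-1}=10g\tau^2$.
By~\eqref{eq:tel}, $\Var(Z_0)\le22400\,g^2\tau^2\le(150g\tau)^2$.
Since $Z\ge Z_0$,
\[
\E|Z-\E Z|\le2\E[Z-Z_0]+\sqrt{\Var(Z_0)}\le158\,g\tau .
\]
This proves the theorem. \qed

\section{Approximation Algorithm}\label{sec:algo}

Algorithm~\ref{alg} restates the algorithm of~\cite{ZCSWZ}.
It uses an estimate $\hat\mu(S)$ of $\mu(S)$ and an estimate $\hat P(S)$ of $\Pr(\Inf(S)\ge\eta)$.

\begin{algorithm}[h]
\caption{$\MinSeed[\varepsilon]$ of Zhang et al., with $0\le\varepsilon<(1-P)/2$}\label{alg}
\begin{algorithmic}[1]
\STATE $S_0=\emptyset$
\FOR{$i=1$ to $n$}
\STATE $S_i=S_{i-1}\cup\{v\}$, where $v\notin S_{i-1}$ maximizes $\hat\mu(S_{i-1}\cup\{v\})$
\STATE {\bf if} $\hat P(S_i)\ge P+\varepsilon$ {\bf then return} $S_i$
\ENDFOR
\end{algorithmic}
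\end{algorithm}

Let $S_a$ be the output and let $k=|S^*|$.
Define
\[
\bar P=1-P-2\varepsilon,\qquad \rho=\bar P\cdot\frac{m-\eta+1}{m},\qquad \Delta=80\Big(\frac1P+\frac1{\bar P}\Big)\Big(\frac Q\rho\Big)^{\alpha}.
\]
None of these three quantities depends on the edges of the graph.

\begin{theorem}\label{thm:main}
Suppose that, on the sets it evaluates, the algorithm estimates $\mu$ with additive error at most $\rho/(4\ln n)$ and the success probability with additive error at most $\varepsilon$.
Then $S_a$ is feasible and
\[
|S_a|\le\Big(\ln^+\frac{m}{\rho(k+\Delta)}+6\Big)k+O(\Delta),
\]
where the implied constant is absolute.
\end{theorem}

Estimates of $\mu$ with multiplicative error $\gamma=\rho/(4m\ln n)$ meet the first requirement.
For $\varepsilon>0$, Hoeffding's inequality shows that $O((\gamma^{-2}+\varepsilon^{-2})\log n)$ fresh simulations per set meet both requirements with probability at least $1-1/n$.

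\begin{proof}
The algorithm stops, because $\hat P(V)\ge1-\varepsilon>P+\varepsilon$, and any set that passes the test is feasible.
Let $\ell=a-1$.
The set $S_\ell$ is empty or was rejected, so $\Pr(\Inf(S_\ell)\le\eta-1)\ge\bar P$.
Hence $m-\mu(S_\ell)\ge\rho m$, and $g(S_\ell)\ge\rho$ by~\eqref{eq:sub}.
For $0\le i\le\ell$ write
\[
g_i=g(S_i),\qquad r_i=\mu(S_\ell)-\mu(S_i),
\]
and for $i<\ell$ let $d_i=r_i-r_{i+1}$ be the true gain of the next greedy step.
Then $g_i\ge\rho$ and $d_i\ge g_i-\rho/(2\ln n)$, so
\begin{equation}\label{eq:gain}
\rho\le g_i\le(1+1/\ln n)\,d_i\le2d_i .
\end{equation}

We first bound $r_i$ in terms of $g_i$.
The positive and negative parts of a centered random variable each have mean equal to half its mean absolute deviation.
Both $S_i\cup S^*$ and $S_\ell$ contain $S_i$, so their largest marginal gains are at most $g_i$.
The first set reaches $\eta$ with probability at least $P$, and the second stays below $\eta$ with probability at least $\bar P$.
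Theorem~\ref{thm:conc} thus gives
\[
\eta-\mu(S_i\cup S^*)\le\frac{80\,Q^\alpha g_i^{1-\alpha}}{P},\qquad \mu(S_\ell)-\eta\le\frac{80\,Q^\alpha g_i^{1-\alpha}}{\bar P}.
\]
Adding these to $\mu(S_i\cup S^*)-\mu(S_i)\le kg_i$, we get
\begin{equation}\label{eq:key}
r_i\le g_i\big(k+\Delta(\rho/g_i)^\alpha\big).
\end{equation}

We now count the steps.
Let $b=\rho(k+\Delta)$ and $I=\{i<\ell:r_i>b\}$.
Since $d_i\ge\rho/2$ and $r_\ell=0$, at most $2(k+\Delta)$ indices $i<\ell$ lie outside $I$.
For every $y>0$,
\begin{equation}\label{eq:harm}
\sum_{i\in I:\ r_i\le y}\frac{d_i}{r_i}\le1+\ln^+\frac yb ,
\end{equation}
because the indices are consecutive, the last term is at most $1$, and every other term is at most $\ln(r_i/r_{i+1})$.
Dividing~\eqref{eq:key} by $r_i$ and summing over $I$ yields
\[
|I|\le k\sum_{i\in I}\frac{g_i}{r_i}+\Delta\sum_{i\in I}\Big(\frac\rho{g_i}\Big)^\alpha\frac{g_i}{r_i}.
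\]

By~\eqref{eq:gain} and~\eqref{eq:harm}, the first sum is at most $(1+1/\ln n)(1+\ln^+(m/b))$.
As $b\ge\rho/\bar P\ge1/m$, this is at most $\ln^+(m/b)+4$.

In the second sum, group together the indices with $2^j\rho\le g_i<2^{j+1}\rho$, for $j\ge0$.
They satisfy $r_i\le2^{j+1}b$ by~\eqref{eq:key}.
By~\eqref{eq:gain} and~\eqref{eq:harm}, the group contributes at most $2^{1-\alpha j}(j+2)$.
Since $\alpha\ge1/3$, the sum over $j$ is $O(1)$.
The theorem follows from $|S_a|=\ell+1\le|I|+2(k+\Delta)+1$. \qed
\end{proof}

\begin{corollary}\label{cor:main}
Fix $P\in(0,1)$, $0<\varepsilon<(1-P)/2$ and $\beta<1$.
On every instance with $\eta\le\beta m$, Algorithm~\ref{alg} with polynomially many simulations returns, with probability at least $1-1/n$, a feasible set satisfying
\[
|S_a|\le\begin{cases}\frac25\ln n\cdot|S^*|+O(n^{3/5}\log^{2/5}n)&\text{in the IC model,}\\[2pt] \frac13\ln n\cdot|S^*|+O(n^{2/3}\log^{1/3}n)&\text{in any triggering model.}\end{cases}
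\]
\end{corollary}
\begin{proof}
Here $\rho=\Theta(1)$ and $\Delta=\Theta(Q^\alpha)=O(n^{1-\alpha}\ln^\alpha n)$.
From~\eqref{eq:alpha} and $m\le n$ we have $m/Q^\alpha\le(n/\ln n)^\alpha$.
The coefficient of $k$ in Theorem~\ref{thm:main} is therefore at most $\alpha\ln n-\alpha\ln\ln n+O(1)$.
This is below $\alpha\ln n$ once $n$ exceeds a constant, and smaller $n$ are covered by the additive term. \qed
\end{proof}

\section{Hardness Results on Acyclic Graphs}\label{sec:hard}

We show that both terms in Corollary~\ref{cor:main} are optimal.
Recall that $1-\alpha$ is $3/5$ for the IC model and $2/3$ for general triggering models.
The reductions are deterministic, so they also exclude randomized algorithms under the randomized forms of the assumptions.

\begin{theorem}\label{thm:hard}
Assume Almost-ETH, and fix $P\in(0,1)$ and $\xi\in(0,1/2)$.
In either class of models, no polynomial-time algorithm for SM-PCG always returns a feasible set of size at most
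\[
2^{(\log n)^{1-\xi}}\,|S^*|+n^{1-\alpha-\xi}.
\]
This holds even on acyclic graphs with $m\ge2n/3$ and $\eta=m/2$.
\end{theorem}

The reduction needs rare failures that cut off many targets at once and are expensive to prevent.
An unreliable hub will not do, since one seed repairs it.
We use a {\em relay} instead: an acyclic network in which a source $s$ feeds some {\em internal nodes}, which in turn feed a set of {\em outputs} with no outgoing edges.
An output is {\em served} if it has a live edge from an active internal node.
Let $\kappa=3$ for the IC model and $\kappa=2$ for triggering models, so that $\kappa/(2\kappa-1)=1-\alpha$.

\begin{lemma}\label{lem:relay}
Fix a rational $\delta\in(0,1/10)$.
Given a large integer $h$, a rational $\theta\in[h^{-3},1/2]$ and at most $h^4$ outputs, one can construct in polynomial time a relay with $O(h^{\kappa+2\delta})$ internal nodes and the following properties, where $\zeta=O(h^{-\delta}\log h)$.
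\begin{enumerate}
\item[(a)] If $s$ is the only seed, some output is not served with probability at most $(1+\zeta)\theta$.
\item[(b)] If the seeds are $s$ and any $j$ internal nodes, then with probability at least $(1-\zeta-32jh^{3\delta-1})\theta$, at most a $1/16$ fraction of the outputs are served.
\end{enumerate}
\end{lemma}
\begin{proof}
{\em The IC model.}
We use a critical epidemic on layers $0,\dots,h$.
Layer $0$ has $x_0$ nodes, where $|x_0-\frac h2\ln\frac1\theta|\le1$, and $s$ activates all of them surely.
Each other layer has $w=\lceil h^{2+2\delta}\rceil$ nodes.
Every node of a layer has an edge of probability $1/w$ to every node of the next layer.
Every node of layer $h$ has an edge of probability $p=\lceil h^{3\delta}\rceil/h$ to every output.
Note that $x_0=O(h\log h)$ and $e^{-2x_0/h}=(1+O(1/h))\theta$.
Let $X_i$ be the number of nodes of layer $i$ in $W(\{s\})$.

For (a), put $\bar x=h^{1+\delta}$ and $\sigma=h^{-1-\delta}\ge\bar x/w$.
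Given $X_i=x$, the variable $X_{i+1}$ is binomial with mean
\[
w\big(1-(1-1/w)^x\big)\ge(1-\sigma)\min\{x,\bar x\}.
\]
A binomial variable $X$ satisfies $\E e^{-yX}\le\exp(-(y-y^2/2)\,\E X)$ for $y\ge0$.
Define the decreasing sequence $y_0=h^{\delta-1}$, $y_{i+1}=(1-\sigma)y_i(1-y_i/2)$.
Then
\[
\E e^{-y_iX_{h-i}}\le\E e^{-y_{i+1}X_{h-i-1}}+e^{-y_h\bar x}\qquad(0\le i<h).
\]
Also $1/y_{i+1}\le(1-\sigma)^{-1}\big(1/y_i+(1+y_0)/2\big)$, which gives $1/y_h\le(1+O(h^{-\delta}))\,h/2$.
Hence
\[
\E e^{-y_0X_h}\le e^{-y_hx_0}+he^{-h^\delta}\le(1+O(h^{-\delta}\log h))\,\theta .
\]
Since $y_0h^{1-2\delta}=h^{-\delta}$, Markov's inequality gives a bound of the same form on $\Pr(X_h\le h^{1-2\delta})$.
Given $X_h>h^{1-2\delta}$, some output is not served with probability at most $h^4e^{-h^\delta}$, which is $o(\theta/h)$.
This proves (a).

For (b), we first derive the usual extinction estimate for a critical branching process.
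The variable $X_{i+1}$ is at most the number of live edges leaving the active nodes of layer $i$, which is binomial with parameters $wX_i$ and $1/w$.
Iterating generating functions gives $\Pr(X_h=0)\ge(1-z_h)^{x_0}$, where $z_0=1$ and $z_{i+1}=1-(1-z_i/w)^w$.
From $z_{i+1}\le z_i-\frac{w-1}{2w}z_i^2+\frac16z_i^3$ we get
\[
\frac1{z_{i+1}}\ge\frac1{z_i}+\frac12-\frac1{2w}-\frac{z_i}6 .
\]
Each increment is at least $1/4$, so $z_i\le4/(i+4)$.
Substituting this back gives $1/z_h\ge h/2-O(\log h)$.
Therefore $\Pr(X_h=0)\ge(1-O(h^{-1}\log^2h))\,\theta$.

Condition on any value of $W(\{s\})$ with $X_h=0$.
A served output is then joined to one of the $j$ internal seeds by a live path that avoids $W(\{s\})$.
The edges with tail outside $W(\{s\})$ keep their distribution, and the unconditional expected number of live paths from an internal node to an output is $p$.
So each output is served with conditional probability at most $jp$.
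By Markov's inequality, more than $1/16$ of the outputs are served with conditional probability at most $16jp\le32jh^{3\delta-1}$.
This proves (b).

{\em Triggering models.}
We use a Wright--Fisher genealogy on layers $0,\dots,d$ of $h$ nodes each, where $d=h\lceil h^\delta\rceil$.
A node of layer $0$ has a live edge from $s$ with probability $1-\theta$.
Every other internal node has one live edge, from a uniform node of the previous layer, and every output has one from a uniform node of layer $d$.
The backward paths from layer $d$ all end at the same node of layer $0$, except with probability at most $h^2(1-1/h)^d\le h^2e^{-h^\delta}$.
Independently of these paths, that node has no live edge from $s$ with probability $\theta$.
This gives (a).
The backward path of an output contains a given internal node with probability $1/h$.
So more than $1/16$ of these paths contain an internal seed with probability at most $16j/h$, which gives (b). \qed
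\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:hard}.}
Take an instance of Fact~\ref{fact:dks}, with $\xi/2$ in place of $\xi$, that has $\nu$ vertices and $M$ edges.
Let $C=\binom k2$ and $\phi=2^{-(\log\nu)^{1-\xi/2}}$.
We may assume that $k\ge2$, $M>C$ and $\nu$ is large, since the other cases are easy to decide.
Fix a rational $\delta\in(0,1/10)$ with $(2\kappa-1+3\delta)(1-\alpha-\xi)<\kappa-5\delta$, and put
\[
h=\nu^{\lceil3/\delta\rceil},\qquad B=h^{\kappa-1},\qquad K=\lceil h^{\kappa-5\delta}\rceil,\qquad N=\nu^2K .
\]
Choose a rational $\theta$ such that $\theta B(M-C+\frac14)$ is within a factor $1\pm1/h$ of $\ln(1/P)$.
Since $\nu^3\le h^\delta$, we have $\theta\in[h^{-3},1/2]$ and $2N\le h^\kappa$, and each of $\zeta M$, $\theta M$ and $M/h$ is $o(1)$.

{\em Construction.}
Create a source $s$, and $K$ {\em selector} nodes for each vertex.
For each edge $uv$ create $B$ relays with parameters $h$ and $\theta$, each with $2N$ outputs.
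Distinct relays share only $s$.
Divide the outputs of each of these relays into $2K$ groups of size $\nu^2$.
Each of the $2K$ selectors of $u$ and $v$ has always-live edges to one group of its own.
All outputs are targets.

Let $n_0$ be the number of nodes so far.
Add targets with an always-live edge from $s$ until there are $n_0$ targets, and then add $n_0$ isolated targets.
Set $\eta=n_0$.
The graph is acyclic, $m=2\eta$ and $n\le3n_0$.
Also $n=O(MBh^{\kappa+2\delta})=O(h^{2\kappa-1+3\delta})$.
So the construction has polynomial size, and $n^{1-\alpha-\xi}\le K$.

{\em The clique case.}
Seed $s$ and the $kK$ selectors of a $k$-clique.
This activates all outputs that belong to the $C$ clique edges.
The coverage reaches $\eta$ if the other $B(M-C)$ relays serve all their outputs.
By Lemma~\ref{lem:relay}(a), this has probability at least
\[
\big(1-(1+\zeta)\theta\big)^{B(M-C)}\ge e^{-\theta B(M-C+o(1))}\ge P .
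\]
Hence $|S^*|\le kK+1$.

{\em The sparse case.}
Let $q=\frac12\phi^{-1/2}\ge1$ and $t=qkK/2$, and note that $t\le N/8$.
We show that no set of at most $t$ seeds is feasible, even after $s$ is added to it.
Call a vertex {\em heavy} if at least $K/2$ of its selectors are seeds.
There are at most $qk$ heavy vertices.
By averaging over subsets of size $k$, or by passing to a superset of size $k$, they span at most $\phi(qk)^2/2=k^2/8\le C/2$ edges.
So at least $B(M-C/2)$ relays belong to edges with an endpoint that is not heavy.

In such a relay, at least $N/2$ outputs have an inactive selector.
Say that the relay {\em fails} if it serves at most $N/8$ outputs.
If it fails, then at least $3N/8$ outputs have no live edge from an active node.
At most $t$ targets are seeds, so the coverage is then at most $\eta-3N/8+t<\eta$.

The relays fail independently, and together they contain at most $t$ internal seeds.
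By Lemma~\ref{lem:relay}(b), their failure probabilities sum to at least
\[
\theta\big((1-\zeta)B(M-C/2)-32\,t\,h^{3\delta-1}\big)\ge\theta B\big(M-C+\tfrac12-o(1)\big),
\]
where we used $C\ge1$ and $t\,h^{3\delta-1}\le2Bh^{-\delta}$.
This sum exceeds $\ln(1/P)$, so the probability that none of them fails is less than $P$.
Hence $|S^*|>t$.

Finally, $\log n=O(\log\nu)$, so $2^{(\log n)^{1-\xi}}=o(q)$.
In the clique case, an algorithm as in the statement returns at most $2^{(\log n)^{1-\xi}}(kK+1)+K\le t$ seeds.
In the sparse case it returns more than $t$.
This contradicts Fact~\ref{fact:dks}. \qed

\medskip
The constant in the ratio is governed by a simpler reduction.

\begin{theorem}\label{thm:ratio}
Fix $P\in(0,1)$ and constants $\lambda,\omega>0$ with $\lambda+\omega<1$.
Unless P$=$NP, no polynomial-time algorithm for SM-PCG in the IC model always returns a feasible set of size at most $\lambda\ln n\cdot|S^*|+n^\omega$, even when $\eta=m/2$.
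\end{theorem}

Thus an additive error of $n^{1-\alpha+o(1)}$ forces $\lambda\ge\alpha$, which is the value attained in Corollary~\ref{cor:main}.

\begin{proof}
Increasing $\omega$ slightly, we may assume it is rational.
Take $K=\lceil\nu^{\omega/(1-\omega)}\rceil$ disjoint copies of a Set Cover instance of size $\nu$ and optimum $k_0$.
Each set surely activates its elements.
The targets are the elements and equally many isolated nodes, and $\eta=m/2$.
Then $|S^*|\le Kk_0$ and $n\le2K\nu$, so $n^\omega=O(K)$ and $\ln n\le\frac{\ln\nu}{1-\omega}+O(1)$.

The sets in a feasible $S$ leave at most $|S\cap U|$ elements uncovered.
Replacing $S\cap U$ by one set for each uncovered element covers all copies with at most $|S|$ sets.
For the output of an algorithm as in the statement, some copy then has a cover of size at most
\[
\frac{|S|}K\le\Big(\frac{\lambda}{1-\omega}\ln\nu+O(1)\Big)k_0 .
\]
Since $\lambda<1-\omega$, Fact~\ref{fact:sc} implies P$=$NP. \qed
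\end{proof}

\section{Future Work}\label{sec:future}

Our upper bounds hold for every target set, but the instances of Theorem~\ref{thm:hard} use internal nodes that are not targets.
We do not know whether $3/5$ is still the right exponent when $U=V$.
Likewise, the triggering instances combine random parent choices with always-live edges, so the optimal exponent for the linear threshold model alone remains open.
A third direction is to find the best ratio achievable with no additive term.
Under Almost-ETH it exceeds every power of $\log n$, and in the setting of Corollary~\ref{cor:main} it is $O(n^{3/5}\log^{2/5}n)$ for the IC model.

\end{document}
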